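# Which Equilibrium Is Reached without Multiplier Sharing? Uncomputable Limits and Slow Convergence of Fully Distributed GNEP Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Nash Equilibrium Problems (GNEPs) can be solved by primal–dual dynamics in which agents never exchange multipliers. The equilibrium reached then depends on the initialization. For shared equality constraints this dependence is explicit. We ask what it is for shared inequality constraints.

In every strongly monotone quadratic game with independent linear constraints, we show that trajectories have finite length, so the best KKT residual up to time $t$ is $o(1/t)$. Little more can be guaranteed. We construct a single two-agent game, with costs $\frac12\|z_v\|^2$ and rational constraints, in which the limits of one decision variable from rational initial points are exactly the weakly computable real numbers. On an open set of initial points, there is no computable rate of convergence and the residual stays above $c/(t\log^2 t)$. Finally, it is undecidable whether the dynamics reach the variational equilibrium.

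## 1 Introduction

When agents with separate objectives draw on common resources, their interaction is a GNEP. Even a strongly monotone GNEP may have many Generalized Nash Equilibria (GNEs), because agents may attach different prices to the same constraint [4]. Most distributed algorithms enforce agreement on these prices and so compute the unique variational GNE (v-GNE) [5, 6].

Yin's thesis [1] removes this step. Each agent updates private multipliers, and the disagreement between agents is recorded by a *difference vector* $\Delta$. Under equality constraints $\Delta$ is constant, so the limit in a quadratic game solves a linear system determined by $\Delta(0)$. Under inequality constraints $\Delta$ decreases to a limit $\bar\Delta$, and the thesis remarks that no explicit description of $\bar\Delta$ is available.

Since $\bar\Delta$ decides how the resources are divided, it is natural to ask **whether the selected equilibrium can be determined from the initialization, and how long it takes to get there.**

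### 1.1 Related Work

The equality case is treated in [1, 2]. For inequalities, [1] establishes boundedness, and [3] establishes convergence when $\bar\Delta$ admits a KKT point at which all constraints are active. Neither identifies $\bar\Delta$ or bounds the speed at which it is approached. With a single common multiplier, rank conditions are known to give exponential stability for augmented primal–dual dynamics [7].

Undecidability is known for piecewise affine maps [8], the Skorokhod problem [9], and replicator dynamics [10], for which basin probabilities can also be uncomputable [11]. Some classical equilibrium selection procedures are PSPACE-complete [12]. These results do not cover the present setting, where the game is strongly monotone and every trajectory has finite length.

We borrow three ideas. Alternating two registers under a clock is due to Branicky [13]. Shrinking a simulated counter machine by a scale coordinate follows [8]. Encoding the halting problem in a monotone limit is due to Specker [14].

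### 1.2 Overview

The contributions are the following.

1. Every trajectory has finite length and an integrable KKT residual (Theorem 1). The activity condition of [3] is not needed.
2. Two agents whose costs do not interact can track any piecewise affine vector field, spending $\Delta$ as they move (Proposition 1).
3. For one fixed game, we characterize the attainable limits of a decision variable exactly. Selection is undecidable, there is no computable rate, and the residual exponent of Theorem 1 is optimal (Theorem 2).
4. Convergence to the v-GNE is undecidable (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $a^+=\max\{a,0\}$. A bar denotes a limit. Differential relations hold almost everywhere. Let $[a]^+_b=a$ if $b>0$, and $[a]_0^+=a^+$. Then
$$(b-b')[a]_b^+\le (b-b')a\qquad (b,b'\ge0).\tag{1}$$

A function is *PL* if it is built from rational affine functions by rational linear combinations and positive parts. This class is closed under $\min$ and $\max$.

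### 2.2 A Fully Distributed Algorithm

Agent $v\in\{1,\dots,N\}$ controls $z_v$ and has a quadratic cost $f_v$. The pseudo-gradient is $Fz+r$. The shared constraints are $g(z)=Bz-d\le0$, with $B=[B_1\ \cdots\ B_N]$.

**Assumption 1.** The matrix $B$ has full row rank, and $z^\top Fz\ge\delta\|z\|^2$ for some $\delta>0$ and all $z$.

Agent $v$ keeps a multiplier $\lambda_v^i\ge0$ for each constraint $i$ in which it appears. The other entries of $\lambda_v$ are zero.

**Algorithm 1** ([1]). Each agent $v$ runs
$$\dot z_v=-\nabla_{z_v}f_v(z)-B_v^\top\lambda_v,\qquad \dot\lambda_v^i=[g^i(z)]^+_{\lambda_v^i}.$$

This is a projected dynamical system (PDS) with state $y=(z,\lambda_1,\dots,\lambda_N)$. A PDS with a Lipschitz field on a polyhedron has unique solutions on $[0,\infty)$ [15, Theorem 2.5]. The *KKT residual* is
$$R(y)=\sum_v\|\nabla_{z_v}f_v(z)+B_v^\top\lambda_v\|+\sum_{v,i}\big|\min\{\lambda_v^i,-g^i(z)\}\big|,$$
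where the second sum is over the multipliers that are kept. If $R(y)=0$, then $z$ is a GNE.

Let $\lambda^i$ be the smallest multiplier kept for constraint $i$, and put $\Delta_v^i=\lambda_v^i-\lambda^i$. As shown in [1], every $\Delta_v^i$ is nonnegative and nonincreasing, and for a constant matrix $D$,
$$\dot z=-(Fz+r+B^\top\lambda+D\Delta),\qquad\dot\lambda=[Bz-d]^+_\lambda.\tag{2}$$

### 2.3 Computability

A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *weakly computable* if it is the limit of a computable rational sequence $(a_i)$ with $\sum_i|a_{i+1}-a_i|<\infty$ [16]. The second class is strictly larger and contains, for example, Chaitin's halting probability $\Omega$.

A *ball* of initial points is the intersection of the state space with a Euclidean ball centered in it. It has nonempty interior.

**Lemma 1 (Computability on Finite Horizons).** Given a rational game and a rational initial point, $y(\cdot)$ can be computed to any accuracy on any bounded interval.

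*Proof of Lemma 1.* Let $f$ be the unprojected affine field, with Lipschitz constant $L$. Let $y_h$ solve the system in which $f$ is evaluated at the most recent multiple of a rational step $h$. Its grid values are the rational projected Euler iterates. By (1),
$$\tfrac{d}{dt}\|y-y_h\|\le L\|y-y_h\|+Lh\sup_{s\le t}\|f(y_h(s))\|.$$
Grönwall's inequality bounds $y_h$ and then gives an explicit error bound of order $h$. ∎

## 3 Finite Length of Trajectories

Write $x=(z,\lambda)$. For constant $\Delta$, the equilibria of (2) are the KKT points of a strongly monotone variational inequality on a nonempty polyhedron. Since $B$ has full row rank, there is exactly one, denoted $x^\star(\Delta)$. In this section, $C$ denotes constants that depend only on the game.

**Lemma 2 (Uniform Contraction).** There is $\vartheta<1$ such that, for every constant $\Delta$, every solution of (2) satisfies
$$\|x(2)-x^\star(\Delta)\|\le\vartheta\,\|x(0)-x^\star(\Delta)\|.$$

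*Proof of Lemma 2.* Let a tilde denote the deviation from $x^\star$, and let $I^2=\int_0^2\|\tilde z\|^2$. By (1), $\|\tilde x\|$ is nonincreasing and
$$2\delta I^2\le\|\tilde x(0)\|^2-\|\tilde x(2)\|^2.$$
It therefore suffices to show $\|\tilde x(2)\|\le CI$.

Integrate $B^\top\tilde\lambda=-\dot{\tilde z}-F\tilde z$ against the density $\psi(t)=6t(1-t)$ on $[0,1]$. Integration by parts and the rank condition give $\|\int_0^1\psi\tilde\lambda\|\le CI$. Since $\dot\lambda^i\le(g^i)^+\le C\|\tilde z\|$, it follows that $\tilde\lambda^i\le CI$ on $[1,2]$.

If constraint $i$ is active at $z^\star$, then $|\dot\lambda^i|\le C\|\tilde z\|$, so also $\tilde\lambda^i\ge-CI$ on $[1,2]$. If it is inactive, then $\tilde\lambda^i=\lambda^i\ge0$. Choose $t\in[1,2]$ with $\|\tilde z(t)\|\le I$. Then $\|\tilde x(2)\|\le\|\tilde x(t)\|\le CI$. ∎

**Theorem 1 (Finite Length).** Under Assumption 1, every trajectory of Algorithm 1 satisfies
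$$\int_0^\infty\big(\|\dot y\|+R(y)\big)\,dt\le C(1+\|y(0)\|).$$
Hence it converges to a KKT point, and $\min_{s\le t}R(y(s))=o(1/t)$.

*Proof of Theorem 1.*

**1. Dependence on $\Delta$.** By (1), two solutions of (2) with inputs $\Delta$ and $\Delta'$ satisfy
$$\tfrac d{dt}\|x-x'\|\le\|D\|\,\|\Delta-\Delta'\|.\tag{3}$$
Start the system with constant input $\Delta$ at $x^\star(\Delta')$. Lemma 2 and (3) give
$$(1-\vartheta)\|x^\star(\Delta)-x^\star(\Delta')\|\le2\|D\|\,\|\Delta-\Delta'\|.$$

**2. Summable tracking error.** Put $e_k=\|x(2k)-x^\star(\Delta(2k))\|$ and $\delta_k=\|\Delta(2k)-\Delta(2k+2)\|$. Lemma 2 and Step 1 give $e_{k+1}\le\vartheta e_k+C\delta_k$. Since $\Delta$ is monotone, $\sum_k\delta_k\le C\|\Delta(0)\|$. Therefore $\sum_k(e_k+\delta_k)\le C(1+\|y(0)\|)$.

**3. Length and residual.** On $[2k,2k+2]$, both $\|\dot z\|$ and $(\dot\lambda_v^i)^+=(g^i)^+$ are at most $C(e_k+\delta_k)$. Since $\lambda_v^i\ge0$,
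$$\int_0^\infty|\dot\lambda_v^i|\le\lambda_v^i(0)+2\int_0^\infty(\dot\lambda_v^i)^+.$$
This bounds the length. Moreover, $|\min\{\lambda_v^i,-g^i\}|\le|\dot\lambda_v^i|$, so $R\le C\|\dot y\|$. Thus $R$ is integrable and vanishes at the limit. Finally, $\min_{s\le t}R\le\frac2t\int_{t/2}^tR=o(1/t)$. ∎

**Remark 1.** By Lemma 2, convergence is exponential whenever $\Delta$ is eventually constant. This holds if $\Delta(0)=0$, or if every agent satisfies strict complementarity at the limit. The construction below uses active constraints on which one agent's multiplier is zero.

## 4 Embedding a Vector Field in the Multipliers

We consider two-agent games of the form
$$f_v(z)=\tfrac12\|z_v\|^2,\qquad B_1z_1+B_2z_2\le d,\tag{4}$$
where the data are rational and each $B_v$ has full row rank. With $M_v=B_vB_v^\top$, Algorithm 1 induces the closed PDS
$$\dot g=-g-d-M_1\lambda_1-M_2\lambda_2,\qquad\dot\lambda_v=[g]^+_{\lambda_v}.\tag{5}$$
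Every rational positive definite matrix equals $B_vB_v^\top$ for some rational $B_v$: take an $LDL^\top$ factorization and write each pivot as a sum of four rational squares.

Suppose that only agent 1 has positive multipliers on some constraints, and only agent 2 on others. Then (5) combines columns of $M_1$ with columns of $M_2$, and the result need not be monotone. This regime lasts as long as those multipliers keep decreasing. We use it for the linear part of the construction. The nonlinear part comes from the next lemma.

**Lemma 3 (A Constraint Computes a Positive Part).** Let $w$ and $\theta>0$ be locally Lipschitz on $[0,t^*)$, with $|\dot w|,|\dot\theta|\le\theta/16$. Let the scalars $g,\nu_1,\nu_2$ satisfy
$$\dot g=-g+\tfrac14(w-\mu),\qquad\dot\nu_v=[g]^+_{\nu_v},\qquad\mu=\tfrac12(\nu_1+\nu_2).\tag{6}$$
Suppose that at time $0$ both $|\mu-w^+|$ and $|g-\frac14(w-w^+)|$ are at most $\theta/3$, and that $\mu=0$ if $w<-\theta$. Then on $[0,t^*)$,
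$$(w-2\theta)^+\le\mu\le(w+5\theta)^+,\qquad|\dot\nu_v|\le3\theta.$$

*Proof of Lemma 3.* Put $e=\mu-w$. We have $g\le\dot\mu\le g^+$, and $\dot\mu\le g/2$ whenever $\mu>0$ and $g<0$. The following five inequalities hold initially. Each persists because, given the earlier ones, a violation cannot grow.

1. $e+2g\ge-\theta$. Otherwise $\frac d{dt}(e+2g)\ge-\frac12(e+2g)-\frac{\theta}{16}\ge\frac7{16}\theta$.
2. $e\ge-2\theta$. Otherwise $g\ge\theta/2$, so $\dot e\ge\frac7{16}\theta$.
3. $g\le\theta$. Otherwise $\dot g=-g-e/4\le-\theta/2$.
4. $e+4g\le2\theta$. Otherwise $\frac d{dt}(e+4g)=\dot\mu-\dot w-(e+4g)\le-\frac{15}{16}\theta$.
5. $\mu\le(w+5\theta)^+$. Otherwise $\mu>0$ and $g\le-\frac34\theta$, so $\dot\mu\le-\frac38\theta\le\frac d{dt}(w+5\theta)^+$.

The bounds on $\mu$ follow, as does $\dot\nu_v\le\theta$. If $\dot\nu_v<0$, then $\mu>0$. In that case $e\le5\theta$, and the first inequality gives $g\ge-3\theta$. ∎

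**Definition 1 ($\eta$-Solution).** Let $\phi:\mathbb R^m\to\mathbb R^m$ and $\tau:\mathbb R^m\to\mathbb R$ be PL, with $|\phi|\le\tau$. An *$\eta$-solution* is a locally Lipschitz curve $X$ on an interval $[0,t^*)$ such that $\tau(X)>0$, each $\dot X_i$ lies between $0$ and $\phi_i(X)$, and $|\dot X-\phi(X)|\le\eta\tau(X)$.

In particular, $X_i$ is exactly constant while $\phi_i(X)=0$. Below, $z_{1,1}$ denotes the first decision variable of agent 1.

**Proposition 1 (Embedding).** Given $\phi$, $\tau$ and a rational $\eta>0$, there are a game (4), a rational $\epsilon\in(0,1]$, and a rational affine map $y\mapsto X$ with the following property.

Let $X^\circ$, $\rho>0$ and $J$ be rational. Suppose that $\tau(X^\circ)>0$, and that every $\eta$-solution with $|X(0)-X^\circ|\le\rho$ has $\int\tau(X)\le J$. Then one can compute a ball, with rational center $y^\circ$ and rational radius, such that every trajectory starting in it has a time $t_0\in[0,1]$ for which:

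(a) $s\mapsto X(t_0+s/\epsilon)$ is an $\eta$-solution on $[0,\infty)$ starting within $\rho$ of $X^\circ$;

(b) $\lambda_2^1=0$, $\lambda_1^1\ge1$ and $g^1\le-\tau(X)/2$ for all $t\ge t_0$;

(c) $|\bar z_{1,1}-\bar X_1|\le\rho$.

For the trajectory from $y^\circ$, we have $t_0=0$, $\bar z_{1,1}=\bar X_1$, and $\sup_t|z_{1,1}|\le\sup_t|X_1|$.

*Proof of Proposition 1.*

**1. The target system.** Choose PL functions $\omega_1,\dots,\omega_G$ of the form
$$\omega_l(x)=w_l\big(x,\omega_1(x)^+,\dots,\omega_{l-1}(x)^+\big),\qquad w_l\text{ rational affine},$$
such that the list contains $\omega_{l_0}=\tau$ and $\omega_{i\pm}=\pm\phi_i-\eta\tau/2$ for every $i$.

For each $l$, take a copy $(g_l,\nu_{1,l},\nu_{2,l})$ of (6) with input $w_l(x,p_1,\dots,p_{l-1})$. Couple these copies to variables $u\in\mathbb R$, $x\in\mathbb R^m$ and $p\in\mathbb R^G$ by
$$\ddot u+\dot u=-\mu_{l_0},\qquad\ddot x_i+\dot x_i=\epsilon(\mu_{i+}-\mu_{i-}),\qquad\ddot p_l+\dot p_l=\tfrac14(\mu_l-p_l).\tag{7}$$
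Set $X=x+\dot x$. In the coordinates $\xi=(u,\ u\mathbf 1+x,\ u\mathbf 1+p)$, the system and its inputs take the form
$$\ddot\xi+\dot\xi=-T\xi-S\mu,\qquad w=w^0-8A\xi,$$
with rational coefficients. The matrices $T$ and $A$ do not depend on $\epsilon$, and $S$ is bounded for $\epsilon\le1$. The eigenvalues of $T$ are $0$ and $\frac14$.

**2. The game.** Use three blocks of constraints, I, II and III. The first two have the dimension of $\xi$, and the third has dimension $G$. Put $d=(0,0,-w^0/4)$ and
$$M_1=\begin{bmatrix}hI&(T-hI)^\top&A^\top\\T-hI&HI&S-A^\top\\A&S^\top-A&\frac18I\end{bmatrix}.$$
Let $M_2$ be $M_1$ with blocks I and II interchanged in both rows and columns.

Let $c=(-1,1,0,\dots,0)^\top$, and fix an integer $h>2+8\|A\|^2$. The principal submatrix of $M_1-cc^\top$ on blocks I and III is positive definite. Once $\epsilon$ is fixed, choose an integer $H$ so large that $M_1-cc^\top\succ0$. We can then factor $M_v=B_vB_v^\top$ rationally, with $-c$ as the first column of $B_1$.

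Define the *reduced system* by substituting $\lambda_1=(\alpha,0,\nu_1)$ and $\lambda_2=(0,\alpha',\nu_2)$ into the equation for $g$ in (5). Let $\dot\alpha=g^{\rm I}$ and $\dot\alpha'=g^{\rm II}$, and keep the projected equations for $\nu_1,\nu_2$. Put
$$\xi=\tfrac12(\alpha+\alpha'),\qquad\chi=\tfrac12(\alpha-\alpha'),\qquad\nu=\tfrac12(\nu_1-\nu_2).$$
Block multiplication shows that the reduced system is exactly the target system together with
$$\ddot\chi+\dot\chi+(2hI-T)\chi=(S-2A^\top)\nu.\tag{8}$$
It does not involve $H$. The vector $X$ is a rational affine function of $y$, and
$$\dot z_{1,1}=-z_{1,1}+x_1+\chi_2-\chi_1.\tag{9}$$

**3. Initial points.** Define $y^\circ$ by
$$x=X^\circ,\qquad p_l=\nu_{1,l}=\nu_{2,l}=\omega_l(X^\circ)^+,\qquad g_l=\tfrac14\min\{\omega_l(X^\circ),0\},$$
$$\dot x=0,\qquad \dot p=0,\qquad\chi=\dot\chi=0,\qquad\dot u=-\tau(X^\circ).$$
Take $u$ so large that all entries of $\xi$ exceed $2+2J/\epsilon$. Take $z_1=0$, and a rational $z_2$ that produces the prescribed value of $g$.

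Call a point *prepared* if $\lambda_2^{\rm I}=\lambda_1^{\rm II}=0$, and $\nu_{1,l}=\nu_{2,l}=0$ whenever $\omega_l(X^\circ)<0$. The constraints belonging to these multipliers are strictly negative at $y^\circ$. They are therefore at most some $-c_0<0$ on a computable neighborhood, where the speed is at most some $C_0$. A trajectory starting within a small distance $r_0$ of $y^\circ$ is prepared by time $r_0/c_0$, and is then within $r_0(1+C_0/c_0)$ of $y^\circ$.

It remains to treat prepared points close to $y^\circ$. Put $\theta=\epsilon\tau(X)$. Each initial error used below vanishes at $y^\circ$ and is a PL function of the initial point. All of them are at most $\theta(0)/3$ within a computable radius.

**4. Tracking.** Follow the reduced system on the maximal interval $[0,t^*)$ on which $|\dot X|<2\theta$. The constants in $O(\cdot)$ will be independent of $\epsilon$, $t^*$ and the initial point.

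We have $\frac d{dt}\tau(X)=O(\theta)$, so $|\dot\theta|\le\theta/16$ for small $\epsilon$. Variation of constants then gives the following fact.

> (F) Let $K$ be a fixed matrix whose eigenvalues have real part at most $-\frac12$. If $\dot e=Ke+O(\theta)$ and $e(0)=O(\theta(0))$, then $e=O(\theta)$.

Since $\ddot x=-\dot x+\dot X$, (F) gives $X-x=\dot x=O(\theta)$. We show by induction on $l$ that $p_l-\omega_l(X)^+$ and $\dot p_l$ are $O(\theta)$.

The earlier cases give $\dot w_l=O(\theta)$ and $w_l-\omega_l(X)=O(\theta)$. Lemma 3, applied with a constant multiple of $\theta$, yields
$$(\omega_l(X)-O(\theta))^+\le\mu_l\le(\omega_l(X)+O(\theta))^+,\qquad\dot\nu_{v,l}=O(\theta).\tag{10}$$
Applying (F) to $(p_l-w_l^+,\dot p_l)$ completes the induction.

Take $\epsilon$ so small that the errors in the bounds for $\mu_l$ are at most $\eta\tau(X)/2$. Then
$$(\pm\phi_i-\eta\tau)^+\le\mu_{i\pm}\le(\pm\phi_i)^+.$$
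Since $\dot X_i=\epsilon(\mu_{i+}-\mu_{i-})$, the curve $X(s/\epsilon)$ is an $\eta$-solution. In particular, $|\dot X|\le\theta$. As $\theta$ cannot vanish in finite time, $t^*=\infty$.

**5. The reduced system is the true system.** Apply (F) to $\dot u+\tau(X)$. Apply it also to $(\dot\chi,\ddot\chi)$, using the derivative of (8), whose characteristic roots have real part $-\frac12$. We obtain $\dot u=-\tau(X)+O(\theta)$ and $\dot\chi=O(\theta)$.

Thus, for small $\epsilon$, all entries of $g^{\rm I}=\dot\xi+\dot\chi$ and $g^{\rm II}=\dot\xi-\dot\chi$ lie in $[-2\tau(X),-\tau(X)/2]$. Since $\int\tau(X)\,dt\le J/\epsilon$, the entries of $\alpha$ and $\alpha'$ stay above $1$. Since $g^{\rm I},g^{\rm II}<0$, the zero blocks satisfy their projected equations. By uniqueness, the reduced solution is the solution of (5). This proves (a) and (b).

**6. The limit.** The limits exist by Theorem 1. Equation (8) gives $\bar\chi=(2hI-T)^{-1}(S-2A^\top)\bar\nu$, and $|\nu|$ is nonincreasing. For a small radius, (9) therefore gives (c).

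From $y^\circ$ we have $\nu\equiv0$ and $\chi\equiv0$. The last assertions follow from (9) and $\dot x_1=X_1-x_1$. ∎

## 5 Computation along a Curve of Finite Length

Proposition 1 requires $\int\tau<\infty$. We now fit an infinite computation into this budget.

### 5.1 Iterating a Piecewise Affine Map

A *program* is a finite list of rational affine self-maps $\Phi_q$ of a Euclidean space, with PL *guards* $\gamma_q$ such that the sets $\{\gamma_q>0\}$ are disjoint. Put $\gamma=\max_q\gamma_q$, and $\Phi=\Phi_q$ on $\{\gamma_q>0\}$.

A *$\beta$-run* from $x^\circ$ is a finite or infinite sequence with
$$|x_0-x^\circ|\le\beta,\qquad|x_{k+1}-\Phi(x_k)|\le\beta4^{-k}.$$
The triple $(x^\circ,\beta,L)$ is *safe* if every such run has $\gamma(x_k)\ge\beta4^{-k}$ at each of its terms and $\sum_k|x_{k+1}-x_k|\le L$.

We use the state $X=(Y_0,Y_1,P,Q)$. The registers $Y_k$ are indexed modulo 2, and $(P,Q)$ is a clock. Define
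$$(a_0,b_0)=(P,Q),\qquad(a_{k+1},b_{k+1})=(-b_k,a_k),\qquad\tau=|P|+|Q|.$$
Let $\operatorname{clip}(\cdot,h)$ project each coordinate onto $[-h^+,h^+]$, and put
$$E_k=\sum_q\operatorname{clip}\big(\Phi_q(Y_k)-Y_{k+1},\,\gamma_q(Y_k)\big),\qquad h_k=b_k-|a_k+b_k|,$$
$$v_k=\Big(\min\big\{b_k,\ a_k+8b_k,\ b_k-4a_k,\ \max\{4|a_k+b_k|-b_k,\ b_k-|E_k|\}\big\}\Big)^+.$$
The PL field $\phi$ is
$$\phi_P=v_0-v_2,\qquad\phi_Q=v_3-v_1,\qquad\phi_{Y_{k+1}}=\operatorname{clip}\big(E_k,\max\{h_k,h_{k+2}\}\big).\tag{11}$$
It satisfies $|\phi|\le\tau$. The clock spirals inward, and in each quarter turn it waits until one register has been updated.

**Lemma 4 (Clocked Iteration).** Let $(x^\circ,\beta,L)$ be safe. Put $\eta=1/160$, $\rho=\beta/20$ and $X^\circ=(x^\circ,x^\circ,-3\beta/2,\beta/2)$. Every $\eta$-solution of (11) starting within $\rho$ of $X^\circ$ has $\int\tau\le600\beta+40L$.

If its domain is $[0,\infty)$, the domain splits into consecutive *stages* of durations $T_k$, and there are a $\beta$-run $(x_k)$ and positive numbers $\beta_k\le\beta4^{-k}$ such that:

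(a) in stage $k$, $Y_k=x_k$ and each coordinate of $Y_{k+1}$ moves monotonically to that of $x_{k+1}$;

(b) $\tau\ge\beta_k/2$ in stage $k$, and $\beta_{k+1}\ge\beta_k/8$;

(c) $T_k\ge\max\{2,\ |x_{k+1}-x_{k-1}|/\beta_k\}$, where $x_{-1}=Y_1(0)$.

*Proof of Lemma 4.* We argue by induction, writing $(a,b)=(a_k,b_k)$. Suppose stage $k$ starts with $b=\beta_k\le\beta4^{-k}$, $-4b<a<-2b$, $Y_k=x_k$ and $Y_{k+1}=x_{k-1}$. This holds for $k=0$. Safety gives $\gamma(x_k)\ge\beta_k$.

**1. Motion of the clock.** In the sector $-4b<a\le b/3$, we have $v_{k-1}=v_{k+2}=0$. The components of the field along $a$ and $b$ are therefore $v_k$ and $-v_{k+1}$. Moreover, $v_{k+1}=0$ when $a\le b/8$, and $v_k=0$ when $a\ge b/4$.

Hence $a/b$ is nondecreasing, $b=\beta_k$ until $a=b/8$, and $\beta_k/2\le\tau\le5\beta_k$. End the stage when $a=b/3$. At that time $\beta_{k+1}:=a$ lies in $[\beta_k/8,\beta_k/4]$, and $a_{k+1}=-3b_{k+1}$.

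**2. Motion of the registers.** In this sector, $h_{k-1},h_{k+1},h_{k+2}\le0$. So $Y_k$ is constant, and each coordinate of $Y_{k+1}$ moves toward $\Phi(x_k)$ without passing it.

To cross the zone $|a+b|\le b/4$, the clock needs $|E_k|<\beta_k$ at some time. Since $\gamma(x_k)\ge\beta_k$, the final value $x_{k+1}$ of $Y_{k+1}$ satisfies $|x_{k+1}-\Phi(x_k)|\le\beta_k$. This extends the run. All coordinates move at speed at most $\beta_k$, which gives (c).

**3. Duration.** Call a time *waiting* if $|a+b|\le b/2$ and $|E_k|>b/2$. At waiting times, $|\Phi(x_k)-Y_{k+1}|$ decreases at rate at least $\beta_k/2-5\eta\beta_k\ge\beta_k/4$.

At other times with $a\le b/8$, we have $v_k\ge\beta_k/2$. When $b/8\le a\le b/3$,
$$v_k+v_{k+1}=(b-4a)^++\min\{a,8a-b\}\ge a\ge\beta_k/8.$$
So at all non-waiting times, the nondecreasing quantity $a-b\in[-5\beta_k,0]$ grows at rate at least $\beta_k/8-10\eta\beta_k=\beta_k/16$. Therefore
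$$T_k\le80+4|\Phi(x_k)-x_{k-1}|/\beta_k.$$
The stage contributes at most $420\beta_k+20|x_{k+1}-x_{k-1}|$ to $\int\tau$. For an unfinished final stage, the same holds with $x_{k+1}=\Phi(x_k)$. Summing over $k$ proves the bound. ∎

### 5.2 A Universal Program

A *printer* is a Turing machine that outputs a finite or infinite sequence of numbers $\pm2^{-n}$, $n\ge0$. Let $V(e)$ be the sum of the absolute values output by printer $e$.

Counter machines, whose instructions are increment and test-and-decrement, simulate Turing machines [17]. So there is a counter machine $\mathcal E$ that, started with counters $(e,0,\dots,0)$, runs forever and announces the outputs of printer $e$ in order. It announces $\pm2^{-n}$ by executing one of two designated lines with $n$ in its second counter.

We extend $\mathcal E$ to a machine $\mathcal M$ with additional instructions HALVE and PRINT$\pm$, which do not affect the counters. Round $j=1,2,\dots$ of $\mathcal M$ is as follows.

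1. Execute HALVE, and increment a counter so that it holds $j$.
2. Compute $2^{\lceil j/2\rceil}$ by repeated doubling, and count it down to zero.
3. Execute one instruction of $\mathcal E$.
4. If that instruction announces $\pm2^{-n}$, then $n\le j$. Compute $2^{j-n}$ and count it down, executing PRINT$\pm$ once per unit.

Scratch counters end each round at zero. A round takes $O(2^{j/2})$ steps, plus $O(2^{j-n})$ if there is an announcement.

Number the steps from $0$, and let $\sigma_k=2^{-i}$, where $i$ counts the HALVE instructions before step $k$. Item 2 gives the second of the bounds
$$\sigma_k\ge2^{-k},\qquad\sigma_k\ge\frac1{2k^2}\quad(k\ge1).\tag{12}$$
Give a PRINT$\pm$ at step $k$ the weight $\pm\sigma_k$. The weights belonging to an announcement add up to the number announced. Let $S(k,k')$ and $W(k,k')$ be the signed and absolute sums of the weights at steps in $[k,k')$.

We encode $\mathcal M$, with lines $1,\dots,\ell$, as a program on $x=(o,s,\pi,\zeta,C_1,C_2,\dots)$. The guard of line $q$ is $s/2-|\pi-qs|$. A test of counter $i$ has two guards, obtained by taking the minimum of this expression with $s/2-C_i$ and with $C_i-s/2$. These guards have disjoint positivity sets.

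An instruction with successor line $q'$ first adds $s$ to $\zeta$. It then acts as follows, and finally sets $\pi=q's$.

| Instruction | Action |
|---|---|
| Increment, or decrement after a nonzero test | $C_i\leftarrow C_i\pm s$ |
| Test of a zero counter | none |
| PRINT$\pm$ | $o\leftarrow o\pm s$ |
| HALVE | halve $s$ and every $C_i$ |

Let $x^\circ(e)$ have $s=\pi=1$, $C_1=e$, and all other entries zero.

**Lemma 5 (Robust Simulation).** There is an integer $K_0$ with the following property. If $V(e)\le V$, $\beta=1/(100(e+\ell+3))$ and $L=K_0(1+e+V)$, then $(x^\circ(e),\beta,L)$ is safe. Every $\beta$-run satisfies $\zeta_{k+1}-\zeta_k\ge\sigma_k/2$ and
$$|o_{k'}-o_k-S(k,k')|\le\tfrac1{20}W(k,k')+2\beta4^{-k}\qquad(k\le k').\tag{13}$$

*Proof of Lemma 5.* Let $q_k$ and $c_{i,k}\le e+k$ be the line and the counters of $\mathcal M$ at step $k$. We claim that
$$\frac{|s_k-\sigma_k|}{\sigma_k}\le5\beta,\qquad\frac{|C_{i,k}-c_{i,k}s_k|}{\sigma_k}\le(5e+13)\beta,\qquad\frac{|\pi_k-q_ks_k|}{\sigma_k}\le2(1+\ell)\beta.$$
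All three bounds are at most $1/20$. While they hold, the correct guard is at least $\sigma_k/3\ge\beta4^{-k}$, so the correct map is applied.

That map preserves the first two ratios and makes the third zero. By (12), the subsequent perturbation adds at most $2\beta2^{-k}$ times $1$, $e+k+2$ and $1+\ell$, respectively. The initial ratios are at most $\beta$, $(1+e)\beta$ and $(1+\ell)\beta$. Summation proves the claim by induction. The estimates for $\zeta$ and $o$ follow from $|s_k-\sigma_k|\le\sigma_k/20$.

The HALVE step of round $j$ moves $x$ by $O((e+j)2^{-j})$. Every other step of that round moves it by $O(2^{-j})$. The total length is therefore
$$O\Big(\sum_j(e+j+2^{j/2})2^{-j}+V\Big)=O(1+e+V).\qquad∎$$

## 6 The Selected Equilibrium

Let $\mathcal G$ be the game given by Proposition 1 for the field (11) of this program, with $\eta=1/160$. From integers $e$ and $V$, Lemmas 4 and 5 and Proposition 1 compute a ball $\mathcal B(e,V)$ with center $y^\circ(e,V)$. Their conclusions hold whenever $V(e)\le V$. In that case $\bar X_1=\bar o:=\lim_k o_k$.

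**Theorem 2 (Limits, Selection, and Rates).** The fixed game $\mathcal G$ of the form (4) has the following properties.

**(a)** A real number equals $\bar z_{1,1}$ for some rational initial point if and only if it is weakly computable.

**(b)** From $n$ one can compute a ball of initial points such that, throughout the ball, $|\bar z_{1,1}-1|<\frac1{10}$ if Turing machine $n$ halts, and $|\bar z_{1,1}|<\frac1{10}$ if it does not.

**(c)** There is a ball such that every trajectory starting in it satisfies the following.

1. For some $c>0$ and all large $t$, $R(y(t))\ge c/(t\log^2t)$.
2. No computable integer sequence $(t_n)$ satisfies $\sup_{t\ge t_n}\|z(t)-\bar z\|\le2^{-n}$ for all $n$.
3. If the initial point is rational, then neither $\bar\Delta$ nor $\bar z$ is computable.

*Proof of Theorem 2.*

**1. Undecidable selection.** Let printer $e(n)$ simulate machine $n$, output $1$ if it halts, and output nothing else. On $\mathcal B(e(n),1)$, estimate (13) and Proposition 1(c) place $\bar z_{1,1}$ within $\frac1{20}+3\beta+\rho<\frac1{10}$ of the total output. This proves (b).

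**2. Slow decay of the residual.** Let printer $e$ simulate all Turing machines in parallel and output $2^{-n}$ when machine $n$ halts. We prove (c) on $\mathcal B(e,2)$.

Suppose the rescaled time $s=\epsilon(t-t_0)$ lies in stage $k+1$, with $k\ge1$. Lemma 4(c), Lemma 5 and (12) give
$$s\ge T_k\ge\frac{\zeta_{k+1}-\zeta_{k-1}}{\beta_k}\ge\frac1{4k^2\beta_k}.$$
Since $\beta_k\le4^{-k}$, we get $k=O(\log s)$ for large $s$. By Lemma 4(b),
$$\tau\ge\beta_k/16\ge1/(64k^2s).$$
Proposition 1(b) gives $R\ge\min\{1,\tau/2\}$, which proves (c1).

**3. No computable rate or limit.** For $t\ge1$, the multiplier $\lambda_1^1=\Delta_1^1$ is decreasing, and
$$|X_1(t)-\bar o|\le\int_t^\infty\tau(X)\le2\big(\lambda_1^1(t)-\bar\lambda_1^1\big).$$
Suppose that from $n$ we could compute an integer $t_n\ge1$ with
$$\lambda_1^1(t_n)-\bar\lambda_1^1\le2^{-n-2}.\tag{14}$$
Take an even $k\ge\max\{t_n,n+1\}$. Stage $k$ starts after time $t_n$, and $X_1=o_k$ during it. Hence $|\bar o-o_k|\le2^{-n-1}$.

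If $2^{-n}$ were announced at step $k$ or later, then (13) would give
$$\bar o-o_k\ge\tfrac{19}{20}2^{-n}-2\beta4^{-k}>2^{-n-1},$$
because all weights are positive. So $k$ steps of $\mathcal M$ would decide whether machine $n$ halts. Thus no computable sequence satisfies (14).

Now average $B_1^\top(\lambda_1-\bar\lambda_1)=-\dot z_1-(z_1-\bar z_1)$ over $[t,t+1]$. The rank of $B_1$ and the monotonicity of $\lambda_1^1$ give
$$\lambda_1^1(t+1)-\bar\lambda_1^1\le C\sup_{t'\ge t}\|z(t')-\bar z\|.$$
A computable rate for $z$ would therefore yield (14). This proves (c2).

If $y(0)$ is rational and $\bar\lambda_1^1$ were computable, Lemma 1 would let us search for $t_n$ satisfying (14). Hence $\bar\Delta_1^1=\bar\lambda_1^1$ is not computable. Neither is $\bar z$, because $\bar\lambda_1=-M_1^{-1}B_1\bar z_1$. This proves (c3).

**4. Every limit is weakly computable.** By Lemma 1, compute a rational number within $2^{-i}$ of $z_{1,1}(i)$. By Theorem 1, this sequence has finite total variation.

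**5. Every weakly computable number is a limit.** The simulation makes small errors, so we use a printer that measures and corrects them.

First observe that if $V(e)\le V$, then the numbers $o_k$ along the trajectory from $y^\circ(e,V)$ are computable from $(e,V,k)$. Indeed, the curve $(P,Q)$ is computable and avoids the origin, so its accumulated angle is computable. By the proof of Lemma 4, stage $k$ corresponds to a known interval of this angle. Search for a rational time at which the angle is interior to that interval, and evaluate $Y_k$ there.

Let $a=\lim a_i$, where $(a_i)$ is a computable rational sequence, $a_0=0$, and $\sum_i|a_i-a_{i-1}|\le A_0$ for an integer $A_0$. Put $V=2(A_0+4)$. By Kleene's recursion theorem [18], a machine may use its own index. Let printer $e$ set $k_1=0$ and perform the following for $i=1,2,\dots$.

- Compute a nonzero dyadic rational $d_i$ within $2^{-i}$ of $a_i-o_{k_i}$, where $o_k$ refers to the trajectory from $y^\circ(e,V)$.
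- Stop if $\sum_{j\le i}|d_j|>V$. Otherwise output $d_i$ as a sum of terms of one sign.
- Simulate $\mathcal M$ on input $e$ until it has printed all terms output so far. Let $k_{i+1}$ be the next step.

The stopping rule ensures $V(e)\le V$ unconditionally, so the first operation terminates. The third terminates because it waits only for outputs that have already been made.

Put $\varepsilon_i=|a_i-o_{k_{i+1}}|$, so that $\varepsilon_0\le1$. Since $k_i\ge i-1$, estimate (13) gives
$$\varepsilon_i\le2^{1-i}+\tfrac1{20}|d_i|,\qquad|d_i|\le|a_i-a_{i-1}|+\varepsilon_{i-1}+2^{-i}.$$
Consequently,
$$\sum_{j\le i}|d_j|\le A_0+4+\tfrac1{20}\sum_{j<i}|d_j|.$$
By induction these sums stay below $V$, and the printer never stops. Therefore $d_i\to0$ and $\varepsilon_i\to0$. Thus $\bar z_{1,1}=\bar o=a$. ∎

**Remark 2.** Step 4 applies to every coordinate in every rational game satisfying Assumption 1. So $\mathcal G$ attains every limit value that any such game can attain from a rational initial point. Also, (c1) is within one logarithm of what is possible, since a lower bound $c/(t\log t)$ would contradict Theorem 1.

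We finally ask whether the agents end up agreeing on prices. The proof attaches to $\mathcal G$ an unstable GNE that is separated from the v-GNE, in the spirit of Harker's example [4].

**Theorem 3 (Reaching the v-GNE Is Undecidable).** Given a rational four-agent game satisfying Assumption 1 and a rational initial point, no algorithm distinguishes between the following two cases: $z(t)$ converges to the v-GNE; or $z(t)$ stays at distance at least $1$ from it for all $t$.

*Proof of Theorem 3.*

**1. The extended game.** Fix a rational vector $\kappa$ with $\|\kappa\|\le1$ and $B_2\kappa>0$. Let $K\ge1$ be a large integer. Add two scalar agents to $\mathcal G$, keep $f_1$, and set
$$f_2=\tfrac12\|z_2\|^2+(z_3+2K)\kappa^\top z_2,\qquad f_3=\tfrac12z_3^2,\qquad f_4=\tfrac12z_4^2+\tfrac32z_3z_4.$$
Add the constraints
$$g^{\rm h}=z_{1,1}+z_4-3K-\tfrac12\le0,\qquad g^{\rm t}=z_3+z_4-K\le0.$$
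The constraint matrix has full row rank. The game is strongly monotone because $\frac14+\frac9{16}<1$.

At the unconstrained equilibrium $z^\star=(0,-2K\kappa,0,0)$, every constraint has slack growing linearly in $K$. For large $K$, it is therefore the v-GNE.

Start from $y^\circ(e(n),1)$, with $z_3=-2K$, $z_4=3K$, $\lambda_3^{\rm t}=2K$, and the other new multipliers zero. The two multipliers of $g^{\rm h}$ remain equal, and we denote them by $\lambda^{\rm h}$.

**2. Machine $n$ does not halt.** In $\mathcal G$, estimate (13) and Proposition 1 give $|z_{1,1}|\le3\beta<\frac12$ for all time. The new variables therefore remain at rest. Hence $\|z(t)-z^\star\|\ge2K$.

**3. Machine $n$ halts.** Suppose that $\Delta_3^{\rm t}=\lambda_3^{\rm t}-\lambda_4^{\rm t}$ always equals $2K$. With $w=z_3+2K$, we then have
$$\dot\lambda_4^{\rm t}=g^{\rm t},\qquad\dot w=-w-\lambda_4^{\rm t},\qquad\dot g^{\rm t}=-g^{\rm t}-\tfrac32w-2\lambda_4^{\rm t}-\lambda^{\rm h},$$
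with zero initial values. All these functions are bounded by Theorem 1. Integrating against $e^{-t}$ gives
$$\int_0^\infty e^{-t}\big(\tfrac{13}4\lambda_4^{\rm t}+\lambda^{\rm h}\big)\,dt=0.$$
So both multipliers vanish identically, and agents 1 and 2 move as in $\mathcal G$. Then $\bar z_{1,1}>\frac9{10}$, and the limit violates $g^{\rm h}\le0$. This contradicts Theorem 1.

Hence $\bar\Delta_3^{\rm t}<2K$. Stationarity at the limit gives
$$\bar g^{\rm t}=\tfrac12\bar\Delta_3^{\rm t}-\tfrac12\bar\lambda_4^{\rm t}-\bar\lambda^{\rm h}-K<0,$$
so $\bar\Delta_3^{\rm t}=0$ by complementarity. The other entries of $\bar\Delta$ are bounded by their initial values, which do not depend on $K$.

We can therefore compute $K$ from $n$ so that $z^\star-F^{-1}D\bar\Delta$ is strictly feasible. With $\lambda=0$, this point is an equilibrium of (2) for the input $\bar\Delta$. By uniqueness, it is the limit. Every constraint is slack there, so all limiting multipliers vanish and $\bar z=z^\star$.

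Distinguishing the two cases would thus decide the halting problem. ∎

## 7 Conclusion and Discussion

With equal initial multipliers, Algorithm 1 converges exponentially to the v-GNE. With unequal multipliers it still has finite length, and it attains residual $\varepsilon$ within time $O(1/\varepsilon)$. However, a small residual does not reveal where the trajectory will end. The selected equilibrium can be uncomputable, even when two agents merely minimize their own norms. A common initialization, which [1] suggests as a way to obtain the v-GNE, therefore also serves to guarantee an exponential rate and a predictable outcome.

### 7.1 Future Work

The game $\mathcal G$ is large and specially designed. Parts (b) and (c) of Theorem 2 tolerate perturbations of the initial point, but we do not claim that they tolerate perturbations of the game. It remains open how few constraints suffice, whether convergence is exponential for generic data, and whether the results hold for constant-step discretizations.
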